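\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\real}{\mathbb R}
\newcommand{\domain}{\mathcal D}
\newcommand{\range}{\mathcal R}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\Ad}{A^\dag}
\newcommand{\xast}{x_\ast}
\newcommand{\pr}{\pi_{\overline{\range(A)}}}
\newcommand{\weak}{\rightharpoonup}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\renewcommand{\theenumi}{\roman{enumi}}

\title[The metric generalized inverse under noise]{Tikhonov regularization of the metric generalized inverse under noise: Parameter choice and Banach space geometry}
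\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Math\'e and Hofmann proved that, for exact data, the Tikhonov scheme regularizes the metric generalized inverse of a bounded linear operator between reflexive, strictly convex Radon-Riesz spaces. We extend this theorem and its dichotomy to noisy data, attainable or not, and we prove a converse. For infinite-dimensional, reflexive and strictly convex real spaces $X$ and $Y$, an a priori parameter choice $\alpha(\delta)$ is regularizing for all operators $X\to Y$ if and only if both spaces have the Radon-Riesz property and a noise index, defined through distances in $Y$, vanishes. Let $X$ have the Radon-Riesz property. For convergence for all operators and all non-attainable data it is then sufficient that the modulus of smoothness of $Y$ is $o(\alpha(\delta))$, and it is necessary that the modulus of some equivalent norm is $O(\alpha(\delta))$. For $Y=L^s(0,1)$ and $Y=\ell^s$, $1<s<\infty$, the exact condition is $\delta^{\min\{s,2\}}=o(\alpha(\delta))$, except for $\ell^s$ with $s>2$, where it is $\delta^2=O(\alpha(\delta))$.
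\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Let $A\colon X\to Y$ be a \emph{bounded linear} operator between real \emph{Banach spaces}, and suppose that $x$ is to be determined from
\begin{equation}\label{eq:op}
Ax=y .
\end{equation}
If $y$ lies outside the range $\range(A)$, then one looks for the smallest element among those which minimize the misfit $\norm{Ax-y}$. If the range is not closed, then such an element need not exist, and where it exists it depends on $y$ in an unstable way. This study is concerned with its recovery from \emph{noisy data} $y+\xi$, $\norm{\xi}\le\delta$. The following is in force throughout.

\begin{assumption}[geometry of the spaces]\label{ass:geometry}
The real Banach spaces $X$ and $Y$ are infinite-dimensional, \emph{reflexive} and \emph{strictly convex}.
\end{assumption}

Infinite dimension is needed only for the converse results. Under Assumption~\ref{ass:geometry} each $y\in Y$ has a unique nearest point $\pi_Uy$ in each closed subspace $U\subset Y$. The generalized inverse studied in~\cite{WW} can therefore be described as follows, cf.~\cite[Appendix~A]{MH}.

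\begin{definition}[metric generalized inverse]
Let $\domain(\Ad)$ consist of all $y\in Y$ with $\pr y\in\range(A)$. For such $y$, the element $\Ad y$ is the unique solution of $Ax=\pr y$ of minimal norm.
\end{definition}

For a linear subspace $V\subset Y$, closed or not, we put $d_V(z):=\dist(z,V)$, and we write $r\perp V$ if $d_V(r)=\norm r$. Every $y\in Y$ splits as
\[
y=\pr y+r,\qquad r\perp\range(A),
\]
and $r$ is called its \emph{conal part}. Data $y\in\domain(\Ad)$ are \emph{attainable} if $r=0$, and \emph{non-attainable} otherwise.

We fix exponents $p,q\ge1$ and consider the Tikhonov functional
\begin{equation}\label{eq:tik}
T_\alpha(x,y):=\norm{Ax-y}^p+\alpha\norm x^q,\qquad\alpha>0 .
\end{equation}
A space is a \emph{Radon-Riesz space} if $z_n\weak z$ and $\norm{z_n}\to\norm z$ together imply $z_n\to z$. Math\'e and Hofmann~\cite[Thm.~4]{MH} assume this property for both $X$ and $Y$. They show that, as $\alpha\to0$, the minimizers $x_\alpha(y)$ of~\eqref{eq:tik} satisfy $x_\alpha(y)\to\Ad y$ for $y\in\domain(\Ad)$ and $Ax_\alpha(y)\to\pr y$ for all $y\in Y$. From this they obtain a \emph{dichotomy}: outside of $\domain(\Ad)$ the norms $\norm{x_\alpha(y)}$ tend to infinity.

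These results concern exact data. For noisy attainable data it is well known that $\alpha\to0$ and $\delta^p/\alpha\to0$ give convergence, whatever the geometry of $Y$, see~\cite{HKPS} and~\cite[Cor.~4.6]{SKHK}. For noisy non-attainable data, \cite[Remark~7]{MH} records results in Hilbert spaces only, and quotes the condition $\delta/\alpha\to0$ from~\cite{Binder}. Two comments should be added. First, noise changes the misfit term by $O(\delta)$ on bounded sets. The sufficiency of $\delta/\alpha\to0$ thus follows in Banach spaces from the classical reasoning for approximately given extremal problems, see~\cite{TLY}, and we claim no novelty for it. Second, for linear operators in Hilbert spaces and $p=q=2$ the conal part does not influence the minimizers, so that $\delta^2/\alpha\to0$ suffices, see~\cite{EHN}. Necessary conditions in that setting go back to Engl~\cite{Engl}. Necessary conditions of a different, topological kind for variational schemes are studied in~\cite{LW}.

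In a Banach space the conal part interacts with the noise, and the question is which parameter choices can cope with this. We answer it by means of a \emph{noise index}, which involves only the parameter choice and distances in $Y$. Where the index vanishes, the theorem of Math\'e and Hofmann persists under noise. Conversely, if its conclusions are to hold under noise for all compact operators, then the index must vanish and both spaces must be Radon-Riesz spaces. For non-attainable data the exponent $p$ turns out to be irrelevant, and its role is taken by the smoothness of $Y$. In particular, convergence of the Tikhonov scheme forces $Y$ to have an equivalent norm of corresponding smoothness. All converse results refer to convergence for every operator, or every compact operator, from $X$ to $Y$. For an individual operator weaker conditions may suffice.

The material is organized in the following way. Section~\ref{sec:noise} introduces the noise index and establishes the dichotomy under noise (Theorem~\ref{thm:dichotomy}). Section~\ref{sec:converse} contains the characterization of regularizing parameter choices (Theorem~\ref{thm:main}) and their relation to the modulus of smoothness (Theorem~\ref{thm:smooth}). In Section~\ref{sec:lebesgue} we evaluate the criterion for Lebesgue spaces (Theorem~\ref{thm:lebesgue}). Appendix~\ref{app:fund} lists the facts from Banach space theory that we use, and Appendices~\ref{app:RR} and~\ref{app:rough} contain the two longer constructions.

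\section{Noisy data: The dichotomy for the Tikhonov scheme}\label{sec:noise}

We denote by $\M_\alpha(A,y)$ the set of minimizers of $T_\alpha(\cdot,y)$. It is non-empty, since the functional is convex, continuous and coercive, and $X$ is reflexive. It is a singleton for $q>1$, but we shall not need uniqueness. The next definition adapts the notion of parametric regularization from~\cite[Def.~3]{MH} to noisy data.

\begin{definition}[regularizing rule]\label{def:rule}
A \emph{rule} is a function $\alpha\colon(0,\infty)\to(0,\infty)$ with $\alpha(\delta)\to0$ as $\delta\to0$. Given a rule, a \emph{regularized sequence} for $(A,y)$ is any sequence
\[
x_n\in\M_{\alpha(\delta_n)}(A,y+\xi_n),\quad\text{where}\quad 0<\delta_n\to0,\quad\norm{\xi_n}\le\delta_n .
\]
The rule is \emph{regularizing for $A$} if all regularized sequences satisfy, in norm,
\begin{align}
x_n&\longrightarrow\Ad y\quad\text{whenever }y\in\domain(\Ad),\label{eq:R1}\\
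Ax_n&\longrightarrow\pr y\quad\text{for every }y\in Y.\label{eq:R2}
\end{align}
\end{definition}

Neither monotonicity nor continuity of a rule is assumed. The symbols $o$ and $O$ always refer to $\delta\to0$.

Noise is harmful if fitting it lowers the misfit by an amount comparable to $\alpha(\delta)$. However, a small correction within a fixed finite-dimensional subspace of $\range(A)$ requires only a small change in $X$. We therefore measure the decrease of the misfit modulo such subspaces.

\begin{definition}[noise index]\label{def:index}
Let $r\perp V$. For a finite-dimensional subspace $F\subset V$ let
\[
\gamma_p(F,\delta):=\sup_{\norm\xi\le\delta,\ h\in V}\ \bigl[d_F(r+\xi-h)^p-d_F(r+\xi-2h)^p\bigr].
\]
The \emph{noise index} of the rule at $(r,V)$ is
\[
\Lambda_p(r,V):=\inf_{F\subset V,\ \dim F<\infty}\ \limsup_{\delta\to0}\frac{\gamma_p(F,\delta)}{\alpha(\delta)}\in[0,\infty].
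\]
\end{definition}

The choice $h=0$ shows that $\gamma_p\ge0$. Further elementary properties are collected next.

\begin{lemma}\label{lem:index}
Let $r\perp V$, and let $F\subset V$ be finite-dimensional.
\begin{enumerate}
\item\label{it:convex} Let $\norm\xi\le\delta$, $h\in V$ and $\varphi(t):=d_F(r+\xi-th)$. If $\varphi(1)\ge\varphi(2)$, then $\varphi(t)\ge\varphi(1)$ for all $t\le1$, and
\[
\norm r-\delta\le d_V(r+\xi)\le\varphi(2)\le\varphi(1)\le d_F(r+\xi)\le\norm r+\delta .
\]
\item\label{it:upper} We have $\gamma_p(F,\delta)\le\sup_{\norm\xi\le\delta}\bigl[d_F(r+\xi)^p-d_V(r+\xi)^p\bigr]$.
\item\label{it:p} If $r\ne0$, then $\Lambda_p(r,V)=p\norm r^{p-1}\Lambda_1(r,V)$.
\item\label{it:zero} The index $\Lambda_p(0,V)$ vanishes for all $V$ if and only if $\delta^p=o(\alpha(\delta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\varphi$ is convex, so $\varphi(1)\ge\varphi(2)$ makes it non-increasing on $(-\infty,1]$. In particular $\varphi(1)\le\varphi(0)=d_F(r+\xi)$. The other inequalities in~\eqref{it:convex} follow from $F+\real h\subset V$ and $d_V(r)=\norm r$.

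Only pairs $(\xi,h)$ with $\varphi(1)\ge\varphi(2)$ matter in the definition of $\gamma_p$, which gives~\eqref{it:upper}. For $\delta<\norm r$ the mean value theorem then yields
\[
p(\norm r-\delta)^{p-1}\gamma_1(F,\delta)\le\gamma_p(F,\delta)\le p(\norm r+\delta)^{p-1}\gamma_1(F,\delta),
\]
and hence~\eqref{it:p}.

For $r=0$ we have $\gamma_p(F,\delta)\le\delta^p$ by~\eqref{it:upper}. If $V=Y$, then for every $F$ there is $\xi\perp F$ with $\norm\xi=\delta$, and $h=\xi/2$ gives $\gamma_p(F,\delta)\ge(\delta/2)^p$. This proves~\eqref{it:zero}.
\end{proof}

Thus for attainable data the index reproduces the classical condition, whereas for non-attainable data its vanishing does not depend on $p$. We can now state the dichotomy.

\begin{theorem}\label{thm:dichotomy}
Let Assumption~\ref{ass:geometry} hold, and fix a rule. Let $A\colon X\to Y$ be bounded, let $y\in Y$ have the conal part $r$, and let $(x_n)$ be a regularized sequence for $(A,y)$.
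\begin{enumerate}
\item\label{it:image} We have $Ax_n\weak\pr y$. The convergence is in norm if $Y$ is a Radon-Riesz space.
\item\label{it:explode} If $y\notin\domain(\Ad)$, then $\norm{x_n}\to\infty$.
\item\label{it:conv} Let $y\in\domain(\Ad)$, and suppose that $\Lambda_p(r,\range(A))=0$ or that all $\xi_n$ vanish. Then $x_n\weak\Ad y$ and $\norm{x_n}\to\norm{\Ad y}$. Hence $x_n\to\Ad y$ in norm if $X$ is a Radon-Riesz space.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\alpha_n:=\alpha(\delta_n)$. For each $x\in X$ minimality gives
\[
\norm{Ax_n-y-\xi_n}^p\le\norm{Ax-y-\xi_n}^p+\alpha_n\norm x^q .
\]
We let $n\to\infty$, and then take the infimum over $x$, to find
\begin{equation}\label{eq:misfit}
\limsup_{n\to\infty}\norm{y-Ax_n}\le\norm r .
\end{equation}
Item~\eqref{it:image} follows from Lemma~\ref{lem:min} in Appendix~\ref{app:fund}, applied to the elements $Ax_n-\pr y$. Consequently, every weak limit $z$ of a subsequence of $(x_n)$ solves $Az=\pr y$. For $y\notin\domain(\Ad)$ there is no such $z$. By reflexivity no subsequence is bounded, which is~\eqref{it:explode}.

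Now let $y\in\domain(\Ad)$, $\xast:=\Ad y$ and $V:=\range(A)$. We claim that
\begin{equation}\label{eq:normbound}
\limsup_{n\to\infty}\norm{x_n}\le\norm\xast+2\,\Lambda_p(r,V)^{1/q}.
\end{equation}
Put $h_n:=\frac12A(x_n-\xast)\in V$. Then $y-Ax_n=r-2h_n$, and $h_n\weak0$ by~\eqref{it:image}. Fix a finite-dimensional $F\subset V$, and let $w_n:=\pi_F(r+\xi_n-h_n)$. We have
\[
\norm{r+\xi_n-h_n-w_n}\le\norm{r+\xi_n-h_n}\le\tfrac12\norm r+\tfrac12\norm{r-2h_n}+\delta_n .
\]
By~\eqref{eq:misfit} and Lemma~\ref{lem:min} this implies $h_n+w_n\weak0$. Hence $w_n\weak0$, and $\norm{w_n}\to0$ since $\dim F<\infty$. Choose a linear map $S\colon F\to X$ with $ASw=w$ on $F$, and set
\[
\tilde x_n:=\tfrac12(x_n+\xast)+Sw_n .
\]
Then $\norm{y+\xi_n-A\tilde x_n}=d_F(r+\xi_n-h_n)$, while $\norm{y+\xi_n-Ax_n}\ge d_F(r+\xi_n-2h_n)$. Comparing the values of the Tikhonov functional at $x_n$ and $\tilde x_n$ we obtain
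\[
\alpha_n\norm{x_n}^q\le\alpha_n\norm{\tilde x_n}^q+\gamma_p(F,\delta_n).
\]
Because $q\ge1$, it follows that
\[
\norm{x_n}\le\tfrac12\norm{x_n}+\tfrac12\norm\xast+\norm{Sw_n}+\bigl(\gamma_p(F,\delta_n)/\alpha_n\bigr)^{1/q}.
\]
Here $\norm{Sw_n}\to0$. We absorb $\frac12\norm{x_n}$ on the left, let $n\to\infty$, and take the infimum over $F$. This proves~\eqref{eq:normbound}.

If all $\xi_n$ vanish, then comparison with $\xast$, which minimizes the misfit, gives $\norm{x_n}\le\norm\xast$ directly. So in both cases of~\eqref{it:conv} we have $\limsup\norm{x_n}\le\norm\xast$. Every weak limit of a subsequence solves $Az=\pr y$ and has norm at most $\norm\xast$, and hence equals $\xast$. Therefore $x_n\weak\xast$, and weak lower semi-continuity of the norm yields $\norm{x_n}\to\norm\xast$.
\end{proof}

\begin{remark}
For $\alpha(\delta)=\delta$ and $\xi_n=0$ we recover~\cite[Thm.~4]{MH}. The arguments for items~\eqref{it:image} and~\eqref{it:explode}, and the last paragraph of the proof, follow that paper. The additional ingredient is the bound~\eqref{eq:normbound}. It rests on comparison with a corrected midpoint instead of $\xast$, and this is what leads to a condition that is also necessary.
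\end{remark}

\section{Converse results: From convergence to geometry}\label{sec:converse}

We now ask what convergence of the Tikhonov scheme implies for the rule and for the spaces. All counterexamples will be compact operators, given as series of rank-one operators.

\subsection{Characterization of regularizing rules}

The first lemma turns a decrease of the misfit, which persists modulo all finite-dimensional subspaces, into one operator for which the scheme fails.

\begin{lemma}\label{lem:operator}
Let $r\perp V$ and $c>0$. Suppose that for every finite-dimensional $F\subset V$ and every $\eta>0$ there are $\delta\in(0,\eta]$, $\xi\in Y$ and $h\in V$ with $\norm\xi\le\delta$, $\norm h\le\eta$ and
\begin{equation}\label{eq:gain}
d_F(r+\xi-h)^p-\norm{r+\xi-2h}^p\ge c\,\alpha(\delta).
\end{equation}
Then there are a compact operator $A\colon X\to Y$ with $\range(A)\subset\overline V$ and a regularized sequence $(x_n)$ for $(A,r)$ with $\inf_n\norm{x_n}>0$. Since $\pr r=0$ and $\Ad r=0$, the convergence~\eqref{eq:R1} fails for $y=r$.
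\end{lemma}

\begin{proof}
We choose $\delta_n,\xi_n,h_n$ and numbers $\eta_n>0$ recursively. At step $n$ we apply the hypothesis with
\[
F=F_n:=\spn\set{h_k:k<n},\qquad\eta=2^{-n}\min\set{1,\eta_1,\dots,\eta_{n-1}},
\]
and obtain $\delta_n,\xi_n,h_n$. Put $\alpha_n:=\alpha(\delta_n)$ and $a_n:=d_{F_n}(r+\xi_n-h_n)$. By~\eqref{eq:gain} we have $a_n>0$, and we pick $\eta_n\in(0,a_n)$ with
\begin{equation}\label{eq:eta}
(a_n-\eta_n)^p>a_n^p-\tfrac c2\,\alpha_n .
\end{equation}
Then $\delta_n\to0$ and $\sum_{k>n}\norm{h_k}\le\eta_n$ for all $n$.

Let $(e_k,e_k')$ be a biorthogonal system in $X$ with $\norm{e_k}=1$ and $\norm{e_k'}\le b$, see Appendix~\ref{app:fund}. Define $\kappa>0$ by $(2\kappa)^q=c/2$, and let
\[
Ax:=\frac1\kappa\sum_{k=1}^\infty e_k'(x)\,h_k .
\]
The series converges in operator norm, so $A$ is compact, and $\range(A)\subset\overline V$. Since $A(2\kappa e_n)=2h_n$, inequality~\eqref{eq:gain} gives
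\[
T_{\alpha_n}(2\kappa e_n,r+\xi_n)\le a_n^p-c\,\alpha_n+(2\kappa)^q\alpha_n=a_n^p-\tfrac c2\,\alpha_n .
\]
On the other hand, if $\norm x\le\kappa/b$, then $Ax=\sum_kt_kh_k$ with $|t_k|\le1$. The terms with $k<n$ lie in $F_n$, and those with $k>n$ have total norm at most $\eta_n$. By item~\eqref{it:convex} of Lemma~\ref{lem:index},
\[
\norm{r+\xi_n-Ax}\ge d_{F_n}(r+\xi_n-t_nh_n)-\eta_n\ge a_n-\eta_n .
\]
In view of~\eqref{eq:eta}, such $x$ is not a minimizer. Thus every element of $\M_{\alpha_n}(A,r+\xi_n)$ has norm greater than $\kappa/b$.
\end{proof}

\begin{proposition}\label{prop:index}
Let $Y$ be a Radon-Riesz space, and let $r\perp V$. If $\Lambda_p(r,V)>0$, then~\eqref{eq:R1} fails at $y=r$ for some compact operator $A\colon X\to Y$ with $\range(A)\subset\overline V$.
\end{proposition}

\begin{proof}
Let $0<c<\Lambda_p(r,V)$, and let $F\subset V$ be finite-dimensional. There are $\delta_n\to0$, $\norm{\xi_n}\le\delta_n$ and $h_n\in V$ with
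\[
d_F(r+\xi_n-h_n)^p-d_F(r+\xi_n-2h_n)^p\ge c\,\alpha(\delta_n).
\]
Adding an element of $F$ to $h_n$ changes neither distance. So we may assume that the second distance equals $\norm{r+\xi_n-2h_n}$. Item~\eqref{it:convex} of Lemma~\ref{lem:index} then shows that $\norm{r-2h_n}\le\norm r+2\delta_n$, and Lemma~\ref{lem:min} gives $\norm{h_n}\to0$. Hence Lemma~\ref{lem:operator} applies.
\end{proof}

Among reflexive and strictly convex spaces, the Radon-Riesz spaces are exactly those in which all minimizing sequences for the distance to a closed convex set converge. This goes back to Fan and Glicksberg~\cite{FG}, and for this reason such spaces have long been used for ill-posed problems, see~\cite{IVT}. We need the corresponding fact for Tikhonov minimizers of one fixed operator with exact data. It is proved in Appendix~\ref{app:RR}.

\begin{proposition}\label{prop:RR}
Fix any rule.
\begin{enumerate}
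\item\label{it:RRY} If $Y$ is not a Radon-Riesz space, then~\eqref{eq:R2} fails for some compact operator $A$ and some $y\in Y$.
\item\label{it:RRX} If $X$ is not a Radon-Riesz space, then~\eqref{eq:R1} fails for some compact operator $A$ and some $y\in\range(A)$.
\end{enumerate}
In both cases the failure occurs with $\xi_n=0$ for all $n$.
\end{proposition}

Together these results give the announced characterization.

\begin{theorem}\label{thm:main}
Let $X$ and $Y$ satisfy Assumption~\ref{ass:geometry}, and let $p,q\ge1$. For every rule the following are equivalent.
\begin{enumerate}
\item The rule is regularizing for every bounded linear $A\colon X\to Y$.
\item The rule is regularizing for every compact linear $A\colon X\to Y$.
\item Both $X$ and $Y$ are Radon-Riesz spaces, and $\Lambda_p(r,V)=0$ for all subspaces $V\subset Y$ and all $r\perp V$.
\end{enumerate}
\end{theorem}

\begin{proof}
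Clearly (i) implies (ii). If (ii) holds, then both spaces are Radon-Riesz spaces by Proposition~\ref{prop:RR}, and so all indices vanish by Proposition~\ref{prop:index}. Finally, (iii) implies (i) by Theorem~\ref{thm:dichotomy}.
\end{proof}

\subsection{Non-attainable data and the modulus of smoothness}

Item~\eqref{it:zero} of Lemma~\ref{lem:index} settles the case $r=0$. We single out the remaining case.

\begin{definition}[admissible rule]
A rule is \emph{admissible} if~\eqref{eq:R1} holds for every bounded linear $A\colon X\to Y$, every non-attainable $y\in\domain(\Ad)$, and every regularized sequence for $(A,y)$.
\end{definition}

If $X$ and $Y$ are Radon-Riesz spaces, then Theorem~\ref{thm:dichotomy}, Proposition~\ref{prop:index} and item~\eqref{it:p} of Lemma~\ref{lem:index} show that a rule is admissible if and only if
\begin{equation}\label{eq:admissible}
\Lambda_1(r,V)=0\quad\text{whenever}\quad0\ne r\perp V .
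\end{equation}
This condition does not involve $X$, $p$ or $q$. We compare it with the \emph{modulus of smoothness}, which for a Banach space $E$ is
\[
\rho_E(t):=\sup\set{\tfrac12\bigl(\norm{u+tv}+\norm{u-tv}\bigr)-1:\ \norm u=1,\ \norm v\le1}.
\]
The modulus is a supremum over all points and directions. In contrast, \eqref{eq:admissible} treats one point at a time and disregards finitely many directions. The next result, proved in Appendix~\ref{app:rough}, bridges this difference.

\begin{proposition}\label{prop:rough}
Let $\beta\colon(0,\infty)\to(0,\infty)$ be a function such that no equivalent norm on $Y$ has modulus of smoothness $O(\beta(\delta))$. Then there are a subspace $V\subset Y$, a unit vector $r\perp V$, positive numbers $\delta_n\to0$ and $\lambda_n\to\infty$, and elements $h_n\in V$ with $\norm{h_n}\le\delta_n/2$, such that for each finite-dimensional $F\subset V$
\begin{equation}\label{eq:rough}
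d_F(r+h_n)\ge1+\lambda_n\beta(\delta_n)\quad\text{for all large }n .
\end{equation}
\end{proposition}

In the following theorem $Y$ need not be a Radon-Riesz space.

\begin{theorem}\label{thm:smooth}
Let Assumption~\ref{ass:geometry} hold, let $X$ be a Radon-Riesz space, and let $p,q\ge1$.
\begin{enumerate}
\item\label{it:suff} Every rule with $\rho_Y(\delta)=o(\alpha(\delta))$ is admissible.
\item\label{it:nec} If a rule is admissible, then $Y$ has an equivalent norm with modulus of smoothness $O(\alpha(\delta))$.
\item\label{it:classical} If $\rho_Y(\delta)=O(\delta^p)$, then all rules with $\delta^p=o(\alpha(\delta))$ are admissible. Conversely, if all these rules are admissible, then $Y$ has an equivalent norm with modulus of smoothness $O(\delta^p)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $0\ne r\perp V$ and $\norm\xi\le\delta$. Since $d_V$ is a seminorm, we have $d_V(r+\xi)\ge2\norm r-\norm{r-\xi}$. Therefore
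\[
\norm{r+\xi}-d_V(r+\xi)\le\norm{r+\xi}+\norm{r-\xi}-2\norm r\le2\norm r\,\rho_Y(\delta/\norm r).
\]
By item~\eqref{it:upper} of Lemma~\ref{lem:index} and Proposition~\ref{prop:moduli} in Appendix~\ref{app:fund}, this gives $\gamma_1(\set0,\delta)=O(\rho_Y(\delta))$. So $\rho_Y(\delta)=o(\alpha(\delta))$ implies $\Lambda_p(r,V)=0$, and~\eqref{it:suff} follows from Theorem~\ref{thm:dichotomy}. The first half of~\eqref{it:classical} is a special case.

For the converse assertions, let $\beta$ be as in Proposition~\ref{prop:rough}, and consider a rule with
\begin{equation}\label{eq:toosmall}
\alpha(\delta_n)\le\lambda_n\beta(\delta_n)\quad\text{for all large }n .
\end{equation}
Put $\xi_n:=2h_n$. For each finite-dimensional $F\subset V$ and large $n$ we have
\[
d_F(r+\xi_n-h_n)^p-\norm{r+\xi_n-2h_n}^p\ge(1+\alpha(\delta_n))^p-1\ge\alpha(\delta_n).
\]
Lemma~\ref{lem:operator} applies with $c=1$. As $r\ne0$, the rule is not admissible.

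If the conclusion of~\eqref{it:nec} fails, then we may take $\beta=\alpha$, and~\eqref{eq:toosmall} holds. This proves~\eqref{it:nec}. If the conclusion of the second half of~\eqref{it:classical} fails, then we take $\beta(\delta)=\delta^p$ and pass to a subsequence along which $\delta_n$ decreases strictly. From~\eqref{eq:rough} with $F=\set0$ we see that $\lambda_n\delta_n^p\le\delta_n/2$ for large $n$. Setting $\alpha(\delta_n):=\lambda_n\delta_n^p$, and $\alpha(\delta):=\delta^{p/2}$ for all other $\delta$, we thus obtain a rule with $\delta^p=o(\alpha(\delta))$. It satisfies~\eqref{eq:toosmall}, so it is not admissible.
\end{proof}

\begin{corollary}\label{cor:barrier}
Under the assumptions of Theorem~\ref{thm:smooth}, every rule with $\delta=o(\alpha(\delta))$ is admissible, and every admissible rule satisfies $\delta^2=O(\alpha(\delta))$. If $Y$ has no equivalent uniformly smooth norm, that is, if $Y$ is not superreflexive, then every admissible rule satisfies $\delta=O(\alpha(\delta))$.
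\end{corollary}

\begin{proof}
The first two assertions follow from Theorem~\ref{thm:smooth} and the bounds $\sqrt{1+t^2}-1\le\rho_E(t)\le t$. The quotient $\rho_E(t)/t$ is non-decreasing, and uniform smoothness means that it tends to zero as $t\to0$. So a norm which is not uniformly smooth has $\rho_E(t)\ge ct$ with some $c>0$, and item~\eqref{it:nec} of Theorem~\ref{thm:smooth} gives the last assertion.
\end{proof}

\begin{remark}
For $p>2$ the classical condition $\delta^p/\alpha\to0$ therefore does not guarantee admissibility in any infinite-dimensional data space covered by Assumption~\ref{ass:geometry}. This gives a precise form to the claim in~\cite[Sect.~1]{MH} that approximating $\Ad$ is more demanding than solving~\eqref{eq:op} for attainable data.
\end{remark}

\section{The case of Lebesgue spaces}\label{sec:lebesgue}

Theorem~\ref{thm:smooth} does not decide on rules which have the same order as $\rho_Y$. For Lebesgue spaces we can settle this borderline case by evaluating~\eqref{eq:admissible}. These spaces are uniformly convex for $1<s<\infty$, and hence they are reflexive, strictly convex Radon-Riesz spaces.

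\begin{theorem}\label{thm:lebesgue}
Let $X$ be a Radon-Riesz space as in Assumption~\ref{ass:geometry}, and let $p,q\ge1$. A rule is admissible if and only if
\begin{enumerate}
\item $\delta^s=o(\alpha(\delta))$, in case $Y=L^s(0,1)$ or $Y=\ell^s$ with $1<s\le2$;
\item $\delta^2=o(\alpha(\delta))$, in case $Y=L^s(0,1)$ with $2<s<\infty$;
\item $\delta^2=O(\alpha(\delta))$, in case $Y=\ell^s$ with $2<s<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency in (i) and (ii) follows from Theorem~\ref{thm:smooth}, because $\rho_Y(\delta)=O(\delta^{\min\{s,2\}})$. Necessity in (iii) is part of Corollary~\ref{cor:barrier}.

For necessity in (i), let $r,u_1,u_2,\dots$ be disjointly supported unit vectors, and $V:=\spn\set{u_k:k\ge1}$. Then $r\perp V$. A finite-dimensional $F\subset V$ lies in $\spn\set{u_j:j<k}$ for some $k$. With $\xi=\delta u_k$ and $h=\xi/2$ we get
\[
\gamma_1(F,\delta)\ge\bigl(1+(\delta/2)^s\bigr)^{1/s}-1 .
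\]
This bound does not depend on $F$, so~\eqref{eq:admissible} forces $\delta^s=o(\alpha(\delta))$. For (ii) we argue in the same way with $r\equiv1$ and the Rademacher functions $u_k$. These functions are orthonormal in $L^2(0,1)$ and have norm one in $L^s(0,1)$. Since the $L^s$-norm dominates the $L^2$-norm, we get $r\perp V$ and $\gamma_1(F,\delta)\ge(1+\delta^2/4)^{1/2}-1$.

It remains to prove sufficiency in (iii). Let $s>2$ and $0\ne r\perp V$ in $\ell^s$. By item~\eqref{it:p} of Lemma~\ref{lem:index} it is enough to find, for each $\varepsilon>0$, a finite-dimensional $F\subset V$ with
\begin{equation}\label{eq:goal}
\gamma_s(F,\delta)\le3\varepsilon\delta^2\quad\text{for all small }\delta .
\end{equation}
For $z\in\ell^s$ put
\begin{align*}
\Phi(z)&:=\sum_i\bigl(|r_i+z_i|^s-|r_i|^s-s|r_i|^{s-2}r_iz_i\bigr),\\
(Qz)_i&:=\sqrt{s(s-1)/2}\;|r_i|^{(s-2)/2}z_i .
\end{align*}
All summands of $\Phi$ are non-negative. H\"older's inequality gives
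\[
\sum_{i\ge k}|r_i|^{s-2}z_i^2\le\Bigl(\sum_{i\ge k}|r_i|^s\Bigr)^{(s-2)/s}\norm z_s^2,
\]
so $Q\colon\ell^s\to\ell^2$ is compact. For each $\eta>0$ there is a constant $C_\eta$ with
\begin{equation}\label{eq:Phi}
\tfrac1{s-1}\norm{Qz}_2^2\le\Phi(z)\le(1+\eta)\norm{Qz}_2^2+C_\eta\norm z_s^s .
\end{equation}
Indeed, the left inequality follows from Bernoulli's inequality $|1+t|^s\ge1+\frac s2(2t+t^2)$. For the right one, Taylor's formula bounds the $i$-th summand by $\frac{s(s-1)}2(|r_i|+|z_i|)^{s-2}z_i^2$, and $(a+b)^{s-2}\le(1+\eta)a^{s-2}+C_\eta'b^{s-2}$ for $a,b\ge0$.

For $v\in V$ the function $t\mapsto\norm{r+tv}_s^s$ is minimal at $t=0$, and hence $\sum_i|r_i|^{s-2}r_iv_i=0$. Thus $\norm{r+\xi-v}_s^s-\Phi(\xi-v)$ does not depend on $v\in V$. With the notation $I_G(\xi):=\inf_{v\in G}\Phi(\xi-v)$, item~\eqref{it:upper} of Lemma~\ref{lem:index} becomes
\begin{equation}\label{eq:II}
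\gamma_s(F,\delta)\le\sup_{\norm u_s\le1}\bigl[I_F(\delta u)-I_V(\delta u)\bigr].
\end{equation}
We compare both terms with $\delta^2m(u)$, where $m(u):=\dist(Qu,QV)^2$, the distance being taken in $\ell^2$.

The open sets $\{a\in\ell^2:\norm{a-Qv}_2^2<\dist(a,QV)^2+\varepsilon\}$, $v\in V$, cover $\ell^2$. As $Q$ is compact, there are $v_1,\dots,v_k\in V$ with $\min_j\norm{Q(u-v_j)}_2^2\le m(u)+\varepsilon$ whenever $\norm u_s\le1$. Let $F$ be their span. The vectors $u-v_j$ form a bounded set. Applying~\eqref{eq:Phi} to $\delta(u-v_j)$, with $\eta$ small enough, we obtain for all small $\delta$
\begin{equation}\label{eq:IF}
I_F(\delta u)\le\delta^2(m(u)+2\varepsilon),\qquad\norm u_s\le1 .
\end{equation}
Next we claim that for all small $\delta$
\begin{equation}\label{eq:IV}
I_V(\delta u)\ge\delta^2(m(u)-\varepsilon),\qquad\norm u_s\le1 .
\end{equation}
Otherwise there are $\delta_n\to0$, $\norm{u_n}_s\le1$ and $z_n\in u_n+V$ with $\delta_n^{-2}\Phi(\delta_nz_n)<m(u_n)-\varepsilon$. By~\eqref{eq:Phi} the sequence $(Qz_n)$ is bounded. Along a subsequence we have $Qu_n\to a$ and $Qz_n\weak b$ in $\ell^2$, and then $a-b\in\overline{QV}$. If $r_i\ne0$, then the $i$-th coordinate of $z_n$ converges, and by Taylor's formula the $i$-th summand of $\delta_n^{-2}\Phi(\delta_nz_n)$ tends to $b_i^2$. If $r_i=0$, then $b_i=0$. Fatou's lemma gives
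\[
\liminf_{n\to\infty}\delta_n^{-2}\Phi(\delta_nz_n)\ge\norm b_2^2\ge\dist(a,QV)^2=\lim_{n\to\infty}m(u_n),
\]
which is a contradiction. Now~\eqref{eq:goal} follows from~\eqref{eq:II}, \eqref{eq:IF} and~\eqref{eq:IV}.
\end{proof}

For $s>2$ the rule $\alpha(\delta)=\delta^2$ is thus admissible for $\ell^s$ but not for $L^s(0,1)$, although both moduli of smoothness have order $\delta^2$. Hence no criterion that depends only on the order of $\rho_Y$ can be both necessary and sufficient. The same pair of examples shows that in Theorem~\ref{thm:smooth} one can neither replace $o$ by $O$ in item~\eqref{it:suff}, nor $O$ by $o$ in item~\eqref{it:nec}.

For $s=2$ we recover the condition $\delta^2/\alpha\to0$ from the Hilbert space theory~\cite{Engl,EHN}. For non-attainable data it remains the exact condition for all $p,q\ge1$ and all spaces $X$ as in Theorem~\ref{thm:lebesgue}. For $s<2$ the two kinds of data behave differently even with a quadratic misfit. For example, let $Y=L^{3/2}(0,1)$, $p=2$ and $\alpha(\delta)=\delta^{7/4}$. The scheme then converges for all operators and all attainable data, and it fails for some compact operator and some non-attainable $y\in\domain(\Ad)$.

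\appendix

\section{Fundamentals}\label{app:fund}

The facts in this appendix are standard.

\medskip
\paragraph{{\bf Minimizing sequences}}
We use the following form of the well-posedness of best approximation, cf.~\cite{FG}.

\begin{lemma}\label{lem:min}
Let $r\perp V$, and let $h_n\in\overline V$ satisfy $\limsup\norm{r-h_n}\le\norm r$. Then $h_n\weak0$. If $Y$ is a Radon-Riesz space, then $\norm{h_n}\to0$.
\end{lemma}

\begin{proof}
The sequence is bounded. A weak limit $h$ of a subsequence lies in $\overline V$ and satisfies $\norm{r-h}\le\norm r$, so $h=\pi_{\overline V}r=0$. Hence $r-h_n\weak r$. Since $\norm{r-h_n}\ge\norm r$, the norms converge as well, and the second assertion follows.
\end{proof}

\paragraph{{\bf Biorthogonal systems}}
Every infinite-dimensional Banach space contains a normalized basic sequence $(e_k)$, see~\cite[Vol.~I, Sect.~1.a]{LT}. Hahn-Banach extensions $e_k'$ of its coefficient functionals satisfy $e_k'(e_k)=1$, $e_k'(e_j)=0$ for $j\ne k$, and $\sup_k\norm{e_k'}<\infty$.

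\medskip
\paragraph{{\bf The modulus of smoothness}}
For the next statements we refer to~\cite{Figiel} and~\cite[Vol.~II, Sect.~1.e]{LT}.

\begin{proposition}\label{prop:moduli}
Let $E$ be a Banach space of dimension at least two. The function $\rho_E$ is convex and non-decreasing, and there is a constant $C$ such that for all $t>0$
\begin{enumerate}
\item $\sqrt{1+t^2}-1\le\rho_E(t)\le t$,
\item\label{it:doubling} $\rho_E(\lambda t)\le C\lambda^2\rho_E(t)$ for $\lambda\ge1$,
\item\label{it:bochner} $\rho_{L^2(0,1;E)}(t)\le C\rho_E(t)$.
\end{enumerate}
For $E=L^s(0,1)$ and $E=\ell^s$, $1<s<\infty$, one has $\rho_E(\delta)=O(\delta^{\min\{s,2\}})$.
\end{proposition}

\section{Proof of Proposition~\ref{prop:RR}}\label{app:RR}

Both parts use the same passage from finite-rank operators to a compact operator. Fix $x_0\in X$, $y_0,w\in Y$ and $c>0$. For a bounded operator $B\colon X\to Y$ put $y_B:=y_0+Bx_0$. Let $\mathcal E(B,x)$ stand for one of the two error measures $\norm{Bx-w}$ and $\norm{x-x_0}$, and define
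\[
\mathcal O_\alpha:=\set{B:\ \mathcal E(B,x)>c\ \text{ for all }x\in\M_\alpha(B,y_B)},\qquad\alpha>0 .
\]

\begin{lemma}\label{lem:diagonal}
Let $K_1,K_2,\dots$ be bounded finite-rank operators from $X$ to $Y$. Suppose that each finite sum $B=\sum_{k=1}^n\sigma_kK_k$ with $n\ge1$ and positive coefficients belongs to $\mathcal O_\alpha$ for all sufficiently small $\alpha$. Then, for any rule, there are a norm convergent series $A=\sum_{k=1}^\infty\sigma_kK_k$ with positive coefficients and a sequence $\delta_n\to0$ such that $A\in\mathcal O_{\alpha(\delta_n)}$ for all $n$.
\end{lemma}

\begin{proof}
We first show that $\mathcal O_\alpha$ is open in the operator norm. Let $B_j\to B$, and let $x_j\in\M_\alpha(B_j,y_{B_j})$ satisfy $\mathcal E(B_j,x_j)\le c$. Comparison with the zero element gives $\alpha\norm{x_j}^q\le\norm{y_{B_j}}^p$. Along a subsequence we thus have $x_j\weak x$, and then $B_jx_j\weak Bx$. By weak lower semi-continuity of the norms, $x\in\M_\alpha(B,y_B)$ and $\mathcal E(B,x)\le c$. So the complement of $\mathcal O_\alpha$ is closed.

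We now choose positive numbers $\sigma_n,\delta_n,\eta_n$ recursively. First take $\sigma_n$ with $\sigma_n\norm{K_n}\le2^{-n}\min\set{1,\eta_1,\dots,\eta_{n-1}}$. Then take $\delta_n\le1/n$ such that $A_n:=\sum_{k\le n}\sigma_kK_k$ lies in $\mathcal O_{\alpha(\delta_n)}$. Finally take $\eta_n$ such that this set contains the closed ball of radius $\eta_n$ around $A_n$. The limit $A$ of $(A_n)$ satisfies $\norm{A-A_n}\le\eta_n$ for all $n$.
\end{proof}

\paragraph{{\bf The data space}}
Suppose that $Y$ is not a Radon-Riesz space. Then there are a unit vector $r$ and a sequence $u_m\weak0$ with $\norm{r+u_m}\to1$ and $\liminf\norm{u_m}>c$ for some $c>0$. Choose $f$ in the dual space $Y'$ with $\norm f=f(r)=1$, and put $H:=\N(f)$, so that $r\perp H$. Since $f(u_m)\to0$, we may replace $u_m$ by $u_m-f(u_m)r$ and assume that $u_m\in H$. Fix $0\ne w\in H$, and let $y_0:=r+w$ and $x_0:=0$. Then $\pi_Hy_0=w$.

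Let $F\subset H$ be finite-dimensional with $w\notin F$, and let
\[
z_m=v_m+\lambda_m(w-u_m),\qquad v_m\in F,
\]
be the nearest point to $y_0$ in $F+\real(w-u_m)$. We have $\norm{y_0-z_m}\le\norm{r+u_m}\to1$, so $z_m\weak w$ by Lemma~\ref{lem:min}. Applying a functional which vanishes on $F$ and equals one at $w$, we find $\lambda_m\to1$. It follows that $v_m\weak0$, and hence $\norm{v_m}\to0$. Thus $\norm{z_m-w+u_m}\to0$, and $\norm{z_m-w}>c$ for large $m$. For these $m$ we also have $w\notin F+\real(w-u_m)$, because otherwise $z_m=w$.

Starting from $F=\set0$ and repeating this step, we obtain $m_1<m_2<\dots$ such that the vectors $a_k:=w-u_{m_k}$ and the spaces $F_n:=\spn\set{a_1,\dots,a_n}$ satisfy
\[
\norm{\pi_{F_n}y_0-w}>c,\qquad n\ge1 .
\]
Take a biorthogonal system $(e_k,e_k')$ in $X$, and put $K_kx:=e_k'(x)a_k$ and $\mathcal E(B,x):=\norm{Bx-w}$. A sum $B=\sum_{k\le n}\sigma_kK_k$ with positive coefficients has range $F_n$. By item~\eqref{it:image} of Theorem~\ref{thm:dichotomy}, we have $Bx_j\weak\pi_{F_n}y_0$ whenever $x_j\in\M_{\alpha_j}(B,y_0)$ and $\alpha_j\to0$. Hence $B\in\mathcal O_\alpha$ for small $\alpha$, and Lemma~\ref{lem:diagonal} provides a compact operator $A$ and a sequence $(\delta_n)$.

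The space $\overline{\range(A)}\subset H$ contains all $a_k$, and so it contains their weak limit $w$. Therefore $\pr y_0=w$, while $\norm{Ax-w}>c$ for all $x\in\M_{\alpha(\delta_n)}(A,y_0)$. This proves item~\eqref{it:RRY} of Proposition~\ref{prop:RR}.

\medskip
\paragraph{{\bf The solution space}}
Suppose that $X$ is not a Radon-Riesz space. Then there are a unit vector $x_0$ and a sequence $u_m\weak0$ with $\norm{x_0+u_m}\to1$ and $\liminf\norm{u_m}>6c$ for some $c>0$. For a closed subspace $N\subset X$ let $z_N$ be the element of minimal norm in $x_0+N$.

\emph{Claim.} Let $N$ have finite codimension, let $\norm{z_N}<1$, and let $0<\varepsilon<1$. Then there is $\phi\in X'$ such that $\tilde N:=N\cap\N(\phi)$ satisfies
\[
1-\varepsilon<\norm{z_{\tilde N}}<1\qquad\text{and}\qquad\norm{z_{\tilde N}-x_0}>c .
\]

To see this, let $P$ be a bounded projection onto $N$. Since $I-P$ has finite rank, $\norm{u_m-Pu_m}\to0$. So we may assume that $u_m\in N$ and $\norm{u_m}\ge6c$ for all $m$. Put $v:=z_N-x_0\in N$ and $\psi(t):=\norm{x_0+tv}$. The convex function $\psi$ is minimal at $t=1$, and $\psi(1)<\psi(0)=1$. Hence it is non-increasing on $(-\infty,1]$, and its right derivative at zero is negative. For sufficiently small $\theta\in(0,1)$ we therefore have
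\[
\tfrac12\bigl(1+\psi(\theta)\bigr)<\psi(\theta/3)\le1,\qquad\theta\norm v<c\,\varepsilon .
\]
Let $t_m$ minimize $t\mapsto\norm{x_0+t(u_m+\theta v)}$, and let $\mu_m\le1$ be the minimum. Since $\norm{u_m+\theta v}\ge3c$, we have $|t_m|\le2/(3c)$. We pass to a subsequence with $t_m\to t$. Weak lower semi-continuity, and comparison with the parameter value $1/2$, give
\[
\psi(t\theta)\le\liminf_{m\to\infty}\mu_m\le\limsup_{m\to\infty}\mu_m\le\tfrac12\bigl(1+\psi(\theta)\bigr)<\psi(\theta/3).
\]
By the monotonicity of $\psi$ this forces $t>1/3$. Moreover, $\psi(t\theta)\ge1-t\theta\norm v>1-\varepsilon$. For a large $m$ put $u:=u_m+\theta v\in N$ and $z:=x_0+t_mu$. Then $1-\varepsilon<\norm z<1$ and $\norm{z-x_0}>c$. As $z$ has minimal norm on the line $z+\real u$, the Hahn-Banach theorem yields $\phi$ with $\norm\phi=1$, $\phi(z)=\norm z$ and $\phi(u)=0$. Then $z\in x_0+\tilde N$, and each $x\in x_0+\tilde N$ satisfies $\norm x\ge\phi(x)=\norm z$. Thus $z=z_{\tilde N}$, and the claim is proved.

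We start from $N=X$, where $z_N=0$, and apply the claim repeatedly. This gives functionals $\phi_k$ such that the spaces $N_n:=\bigcap_{k\le n}\N(\phi_k)$ satisfy
\[
\norm{z_{N_n}}\to1\qquad\text{and}\qquad\norm{z_{N_n}-x_0}>c,\quad n\ge1 .
\]
Take a biorthogonal system $(b_k,b_k')$ in $Y$, and put $K_kx:=\phi_k(x)b_k$, $y_0:=0$ and $\mathcal E(B,x):=\norm{x-x_0}$. A sum $B=\sum_{k\le n}\sigma_kK_k$ with positive coefficients has null-space $N_n$, so that $B^\dag Bx_0=z_{N_n}$. By item~\eqref{it:conv} of Theorem~\ref{thm:dichotomy}, we have $x_j\weak z_{N_n}$ whenever $x_j\in\M_{\alpha_j}(B,Bx_0)$ and $\alpha_j\to0$. Hence $B\in\mathcal O_\alpha$ for small $\alpha$, and Lemma~\ref{lem:diagonal} provides a compact operator $A$ and a sequence $(\delta_n)$.

We have $\N(A)=\bigcap_nN_n$, so all elements of $x_0+\N(A)$ have norm at least $\sup_n\norm{z_{N_n}}=1$. Therefore $\Ad Ax_0=x_0$, while $\norm{x-x_0}>c$ for all $x\in\M_{\alpha(\delta_n)}(A,Ax_0)$. This proves item~\eqref{it:RRX} of Proposition~\ref{prop:RR}.\qed

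\section{Proof of Proposition~\ref{prop:rough}}\label{app:rough}

We work in the dual space and use the second differences
\[
\Delta(f,g):=\norm{f+g}+\norm{f-g}-2\norm f\ge0,\qquad f,g\in Y' .
\]
Two ideas are borrowed from renorming theory. One is the passage from local to uniform smoothness, see~\cite{FWZ} and~\cite[Chapt.~V]{DGZ}. The other is the construction of a norm from a sublevel set of a uniformly convex function, see~\cite{BGHV}. We need a version for subspaces of finite codimension and arbitrary $\beta$.

\begin{lemma}\label{lem:renorm}
Suppose that there are a non-empty open set $U\subset Y'$, a closed subspace $W\subset Y'$ of finite codimension, and an integer $n\ge1$ such that
\begin{equation}\label{eq:rotund}
\delta\norm g\le n\bigl(\Delta(f,g)+\beta(\delta)\bigr)
\end{equation}
for all $f\in U$, all $g\in W$ with $\norm g\le1/n$, and all $0<\delta\le1/n$. Then $Y$ has an equivalent norm with modulus of smoothness $O(\beta(\delta))$.
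\end{lemma}

\begin{proof}
Choose $f_0$ and $0<a\le1/n$ such that $U$ contains the closed ball of radius $a$ around $f_0$. The function $\Psi(g):=\Delta(f_0,g)+\norm g$ on $W$ is convex and even, has Lipschitz constant at most $3$, and satisfies $\norm g\le\Psi(g)\le3\norm g$. Hence $K:=\set{g\in W:\Psi(g)\le a}$ is the unit ball of a norm $|\cdot|$ on $W$ with
\[
\norm g\le a|g|\le3\norm g,
\]
and $\Psi(g)=a$ whenever $|g|=1$.

Let $g_1,g_2\in K$, $m:=\frac12(g_1+g_2)$ and $g:=\frac12(g_1-g_2)$. Then $\norm m,\norm g\le a$. Write $m=|m|\,m_0$ with $|m_0|=1$. Since $\Psi-\norm{f_0+\cdot\,}$ is convex, we have
\begin{align*}
\Delta(f_0+m,g)&\le\Psi(g_1)+\Psi(g_2)-2\Psi(m)\\
&\le2\bigl(\Psi(m_0)-\Psi(m)\bigr)\le6\norm{m_0-m}\le6a(1-|m|).
\end{align*}
We insert this and $\norm g\ge a|g|/3$ into~\eqref{eq:rotund}. With $\tau:=\delta/(18n)$ we get
\[
|m|+\tau|g|\le1+\frac{\beta(\delta)}{6a},\qquad0<\delta\le1/n .
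\]
Let $E$ be the dual of $(W,|\cdot|)$. For $u,v$ in the unit ball of $E$,
\[
\tfrac12\bigl(\norm{u+\tau v}_E+\norm{u-\tau v}_E\bigr)=\sup_{g_1,g_2\in K}\bigl(u(m)+\tau v(g)\bigr)\le1+\frac{\beta(\delta)}{6a}.
\]
So $\rho_E(\delta/(18n))\le\beta(\delta)/(6a)$, and item~\eqref{it:doubling} of Proposition~\ref{prop:moduli} gives $\rho_E(\delta)=O(\beta(\delta))$. By reflexivity, $Y$ is isomorphic to $E\oplus\real^k$, where $k$ is the codimension of $W$. Thus $Y$ is isomorphic to a subspace of $L^2(0,1;E)$. By item~\eqref{it:bochner} of Proposition~\ref{prop:moduli}, the induced norm has the required property.
\end{proof}

Now let $\beta$ be as in Proposition~\ref{prop:rough}. Then the hypothesis of Lemma~\ref{lem:renorm} fails for every choice of $U$, $W$ and $n$. Fix $w\in Y$ and a closed ball $B_0\subset Y'$ of positive radius such that $1\le\norm f\le2$ and $f(w)\ne0$ for all $f\in B_0$.

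Suppose that a closed ball $B_{n-1}$ of positive radius and vectors $z_1,\dots,z_{n-1}\in Y$ have been chosen. Let $U$ be the interior of $B_{n-1}$, and let $W$ be the annihilator of $\set{w,z_1,\dots,z_{n-1}}$. There are $g_n\in W$ with $\norm{g_n}\le1/n$ and $0<\delta_n\le1/n$ such that
\begin{equation}\label{eq:flat}
\delta_n\norm{g_n}>n\bigl(\Delta(f,g_n)+\beta(\delta_n)\bigr)
\end{equation}
for some $f\in U$. By continuity, \eqref{eq:flat} holds for all $f$ in a closed ball $B_n\subset B_{n-1}$ with radius in $(0,1/n]$. We finish the step by choosing a unit vector $z_n\in Y$ with $g_n(z_n)=\norm{g_n}$.

Let $f$ be the common point of the balls $B_n$. It satisfies~\eqref{eq:flat} for every $n$. Choose a unit vector $r\in Y$ with $f(r)=\norm f$, and put
\[
u_n:=z_n-\frac{f(z_n)}{f(w)}\,w,\qquad V:=\spn\set{u_n:n\ge1}.
\]
There is $L\ge1$ with $\norm{u_n}\le L$ for all $n$. By construction,
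\[
f(u_n)=0,\qquad g_n(u_n)=\norm{g_n},\qquad g_n(u_k)=0\quad\text{for }k<n .
\]
In particular $f$ vanishes on $V$, and so $r\perp V$. Let $h_n:=\delta_nu_n/(2L)$, which has norm at most $\delta_n/2$. We have
\[
(f+g_n)(r)=2\norm f-(f-g_n)(r)\ge\norm{f+g_n}-\Delta(f,g_n).
\]
For $n\ge2L$, inequality~\eqref{eq:flat} gives
\[
(f+g_n)(h_n)=\frac{\delta_n\norm{g_n}}{2L}\ge\Delta(f,g_n)+\frac n{2L}\,\beta(\delta_n).
\]
Finally, let $F\subset V$ be finite-dimensional. For large $n$ it lies in $\spn\set{u_k:k<n}$, so $f+g_n$ vanishes on $F$. Also $0<\norm{f+g_n}\le3$ for $n\ge2$. Adding the last two displays we conclude that, for all large $n$,
\[
d_F(r+h_n)\ge\frac{(f+g_n)(r+h_n)}{\norm{f+g_n}}\ge1+\frac n{6L}\,\beta(\delta_n).
\]
This is~\eqref{eq:rough} with $\lambda_n:=n/(6L)$.\qed

\end{document}
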